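# No Spurious Local Minima in a Three Hidden Unit ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Luo and Lee (2018) proved that a ReLU network with two unit-norm hidden units, fitted to an orthonormal teacher on Gaussian inputs, has no spurious local minima. They left open the case of three or more units. We prove their theorem for three units, in every input dimension: each critical point is either a permutation of the teacher or has a direction of negative curvature. Consequently, randomly initialized manifold gradient descent recovers the teacher almost surely. The result extends to nearly orthogonal teachers, and we show that it fails for some non-orthogonal ones.

## 1 Introduction

Gradient methods often reach a global minimum of a non-convex neural network loss. A standard model for studying this is the network $F(x;W)=\sum_{i=1}^K\sigma(w_i^Tx)$, with $\sigma(t)=\max(0,t)$, Gaussian input, and labels produced by a teacher of the same form.

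Even for an orthonormal teacher, the answer depends on $K$. Wu et al. (2018) showed that for $K=2$ and unit-norm weights every local minimum is global. Their simulations found no spurious minima for $K\le 6$, but did find them for $7\le K\le 11$. Without the norm constraint, Safran and Shamir (2018) proved that spurious minima exist for $6\le K\le 20$. Later positive results have relaxed the assumptions at $K=2$ (Li et al., 2026), or have added a skip connection and assumed a coplanar teacher (Zimmermann et al., 2026). To our knowledge, spurious minima have not been ruled out for an orthonormal teacher at any $K\ge3$, with or without the constraint.

This paper settles $K=3$ in the setting of Wu et al. The proofs for two units reduce the critical points to planar configurations. Three orthonormal teacher weights allow no such reduction, and we do not try to list the critical points. Instead, we use first- and second-order conditions together to determine first the shape of the student configuration and then its position. We keep the unit-norm constraint, so the unconstrained three-unit problem is not settled here.

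Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the main theorem and outlines its proof, which is given in Section 5 and the appendices. Section 6 treats non-orthogonal teachers, and Section 7 lists open questions.

## 2 Related Work

**One and Two Hidden Units:** Tian (2017) derived the critical point equations, analyzed a single unit, and conjectured that two units have no spurious minima. Wu et al. (2018) proved this for orthonormal teachers and unit-norm students. Li et al. (2026) classified the critical points with nonzero weights of the unconstrained two-unit loss, for unit teacher weights at an angle in $(0,\pi/2]$. Their theorem relaxes the assumptions at width two, whereas ours increases the width.

**Wider Teachers:** Zhong et al. (2017) and Zhou et al. (2021) give guarantees near a global minimum. Zimmermann et al. (2026) prove a global result for coplanar teachers with positive output weights, when the network has a learned linear skip connection. With trainable non-negative output weights, they also show that local minima lie in the teacher's span, and they construct a planar three-unit teacher with spurious minima when the skip is absent. Lemma 4.3 and Proposition 6.2 are unit-norm counterparts of those two facts.

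**Spurious Minima:** Following the computer-assisted proof of Safran and Shamir (2018), families of spurious minima in wider networks were described by Arjevani and Field (2021) and Huang et al. (2026).

**Non-Convex Optimization:** As Wu et al. do, we use the saddle avoidance theorem of Lee et al. (2017) to pass from the landscape to the algorithm. We also borrow two devices from low-rank optimization. One is to test the Hessian in a direction orthogonal to the current weights (Journée et al., 2010). The other is to expand in the difference between a critical point and the true solution (Ge et al., 2017).

## 3 Preliminaries

Let $x$ be standard normal in $\mathbf R^n$, $n\ge3$, and let $w_1^*,w_2^*,w_3^*$ be unit vectors. We study
$$L(W)=\frac12\,\mathbf E\Big[\Big(\sum_{i=1}^3\sigma(w_i^Tx)-\sum_{j=1}^3\sigma(w_j^{*T}x)\Big)^2\Big]$$
on the manifold $\mathcal R=\{\|w_1\|=\|w_2\|=\|w_3\|=1\}$. The matrix $W$ has rows $w_i^T$. We write $\theta_{il}$ for the angle between $w_i$ and $w_l$, and set $\rho_{il}=\cos\theta_{il}$ and $s=w_1+w_2+w_3$.

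For unit vectors, $\mathbf E[\sigma(u^Tx)\sigma(u'^Tx)]=\kappa(u^Tu')/2\pi$ (Cho and Saul, 2009), where
$$\kappa(t)=\sqrt{1-t^2}+(\pi-\arccos t)\,t,\qquad \kappa'(t)=\frac\pi2+\arcsin t,\qquad\kappa''(t)=\frac1{\sqrt{1-t^2}}.$$
Up to an additive constant, $2\pi L$ therefore equals
$$f(W)=\sum_{i<l}\kappa(w_i^Tw_l)-\sum_{i,j}\kappa(w_i^Tw_j^*).$$

Near $u=u'$, the function $\kappa(u^Tu')$ is $\pi u^Tu'$ plus $\|u-u'\|^3$ times an analytic function. The identity $\kappa(t)-\kappa(-t)=\pi t$ gives a similar expansion near $u=-u'$. Hence $f$ is $C^2$, jointly in the student and teacher weights.

A point is critical on $\mathcal R$ exactly when there are numbers $M_{ii}$ such that, with $M_{il}=\pi-\theta_{il}$ for $i\ne l$,
$$\sum_lM_{il}w_l=\sum_j\kappa'(w_i^Tw_j^*)\,w_j^*\qquad(i=1,2,3).\tag{1}$$
Differentiating twice along a geodesic with velocities $z_i\perp w_i$ gives the manifold Hessian at such a point:
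$$\nabla^2_{\mathcal R}f[z,z]=\sum_{i,l}M_{il}z_i^Tz_l+\sum_{i<l}\frac{(z_i^Tw_l+z_l^Tw_i)^2}{\sin\theta_{il}}-\sum_{i,j}\frac{(z_i^Tw_j^*)^2}{\sqrt{1-(w_i^Tw_j^*)^2}}.\tag{2}$$
Each quotient tends to zero with its denominator, and we read it as zero when the denominator vanishes.

We call $W$ **stable** if it is critical and its Hessian is positive semidefinite. Every local minimizer is stable.

Manifold gradient descent is the iteration $W_{k+1}=P_{\mathcal R}(W_k-\alpha\nabla_{\mathcal R}f(W_k))$, where $P_{\mathcal R}$ normalizes each row.

## 4 Main Result and Proof Sketch

**Theorem 4.1.** *Let $w_1^*,w_2^*,w_3^*$ be orthonormal. The stable points of $f$ on $\mathcal R$ are exactly the six permutations of the teacher. In particular, there is no spurious local minimizer, and every other critical point has a direction of negative curvature.*

**Theorem 4.2.** *Under the same assumption, there is $\alpha_0>0$ with the following property. For each step size $0<\alpha<\alpha_0$, manifold gradient descent from a uniformly random point of $\mathcal R$ converges almost surely to a permutation of the teacher.*

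*Proof.* The function $f$ is $C^2$ and $\mathcal R$ is compact. So for small $\alpha$ there are $C_1,C_2>0$ such that
$$f(W_{k+1})\le f(W_k)-C_1\|W_{k+1}-W_k\|^2,\qquad\|\nabla_{\mathcal R}f(W_{k+1})\|\le C_2\|W_{k+1}-W_k\|.$$
Extended by $+\infty$ off $\mathcal R$, the function $f$ is globally subanalytic, so it has the Kurdyka–Łojasiewicz property (Bolte et al., 2007). For such a function, continuous on its closed domain, a bounded sequence satisfying these two inequalities converges to a critical point (Attouch et al., 2013, Theorem 2.9).

For small $\alpha$, the initial points from which manifold gradient descent converges to a critical point with negative curvature form a null set (Lee et al., 2017, Corollary 6). The limit is therefore almost surely stable, and Theorem 4.1 applies. □

*Proof of Theorem 4.1.* The permutations of the teacher have zero loss, so they are stable. The converse takes four steps. The first removes the ambient dimension.

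**Lemma 4.3.** *If the teacher weights are linearly independent and $W$ is stable, then every $w_i$ lies in $\operatorname{span}\{w_1^*,w_2^*,w_3^*\}$.*

We may therefore take $n=3$ and $w_j^*=e_j$. Write $\mathbf 1=(1,1,1)^T$ and $\bar\rho=(\rho_{12}+\rho_{13}+\rho_{23})/3$.

The three student weights are the vertices of a spherical triangle. Subtracting two of the equations (1) shows that this triangle is nearly equilateral or nearly flat. Flat critical triangles have negative curvature in a direction leaving their plane. This determines the shape.

**Proposition 4.4.** *At a stable point, the three angles $\theta_{il}$ differ pairwise by less than $0.22$. Moreover, $|\bar\rho|<0.15$ and $s^T\mathbf 1>0$.*

Shape alone is not enough. For example, rotating the teacher by $\pi/3$ about $\mathbf 1$ gives an orthonormal critical point. We exclude such positions by computing the curvature along this rotation.

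**Proposition 4.5.** *At a stable point, the students can be relabeled so that $w_{jj}\ge5/6$ for $j=1,2,3$.*

Finally, an exact identity shows that this region contains only one critical point.

**Proposition 4.6.** *If $W$ is critical and $w_{jj}\ge5/6$ for $j=1,2,3$, then $W=I$.*

Propositions 4.5 and 4.6 give the theorem. □

## 5 Proofs

### 5.1 Reduction to Three Dimensions

*Proof of Lemma 4.3.* Let $E$ be the span of the teacher weights. If the span of the students contains $E$, the two spans coincide by dimension.

Otherwise, there is a unit vector $\xi$ orthogonal to all students but not to $E$. Taking $z_i=y_i\xi$ in (2) gives
$$y^TMy\ge\|y\|^2\sum_j(\xi^Tw_j^*)^2\qquad\text{for all }y\in\mathbf R^3.$$
So $M$ is invertible. The right sides of (1) lie in $E$, and hence so does every $w_i$. □

### 5.2 Some Properties of Stable Points

From now on $n=3$ and $w_j^*=e_j$. Let
$$\psi(t)=\arcsin t-t=\sum_{k\ge1}\beta_kt^{2k+1}.$$
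The coefficients $\beta_k$ are positive, decreasing and summable. We apply $\psi$ to vectors coordinatewise. For a unit vector $u$, split $\psi(u)$ into radial and tangential parts:
$$\Lambda(u)=u^T\psi(u),\qquad g(u)=\psi(u)-\Lambda(u)u.$$
The following bounds are proved in Appendix A.

**Lemma 5.1.** *For every unit vector $u$, we have $\|g(u)\|\le\gamma:=0.101$ and $\Lambda(u)+2\|g(u)\|\le0.58$.*

Put $\Lambda_i=\Lambda(w_i)$, $g_i=g(w_i)$, $m_i=M_{ii}-1-\Lambda_i$ and $v=\frac\pi2\mathbf 1$. Note that $\|v\|=2.7206\ldots$ Equation (1) becomes
$$m_iw_i+\sum_{l\ne i}(\pi-\theta_{il})w_l=v+g_i.\tag{3}$$

Now let $W$ be stable, let $\{i,k,l\}=\{1,2,3\}$, and let $\xi$ be a unit vector orthogonal to $w_i$ and $w_k$. Take $z_i=y_i\xi$, $z_k=y_k\xi$ and $z_l=0$. The last sum in (2) is at least $y_i^2+y_k^2$, so
$$\sum_{j\in\{i,k\}}\Big(m_j+\Lambda_j+\frac{(\xi^Tw_l)^2}{\sin\theta_{jl}}\Big)y_j^2+2(\pi-\theta_{ik})y_iy_k\ge0.\tag{4}$$
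Here $|\xi^Tw_l|\le\sin\theta_{jl}$ for $j\in\{i,k\}$.

Label the students so that
$$a:=\theta_{13}\ \le\ b:=\theta_{12}\ \le\ c:=\theta_{23},$$
and put $\Theta=c-a$. As in every spherical triangle, $c\le a+b$ and $a+b+c\le2\pi$.

**Lemma 5.2.** *At a stable point, $a>0.6$ and $b>0.93$.*

*Proof.* By (3), $m_i=v^Tw_i-\sum_{l\ne i}(\pi-\theta_{il})\rho_{il}$. Insert this in (4) for the pair $\{1,3\}$, with $(y_1,y_3)=(1,-1)$. Since $v^T(w_1+w_3)\le\sqrt3\pi\cos(a/2)$, we obtain
$$J_1(a)\le1.16+J_2(b)+J_2(c),$$
where
$$J_1(t)=2(\pi-t)(1+\cos t)-\sqrt3\pi\cos\tfrac t2,\qquad J_2(t)=\sin t-(\pi-t)\cos t.$$
The function $J_1$ decreases on $[0,1]$. The function $J_2$ increases on $[0,\pi/2]$, and its maximum on $[0,\pi]$ is $1.391\ldots<1.4$.

If $a\le0.6$, the left side exceeds $4.07$ and the right side is at most $3.96$. If $b\le0.93$, the left side is at least $J_1(0.93)>2.2$ and the right side is at most $2.56+J_2(0.93)<2.05$. □

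It follows that $\sin a>0.564$, $b<\pi$ and $\cot(b/2)<2$. Let $\xi$ be a unit normal to $w_1$ and $w_2$, with sign chosen so that $D:=\xi^Tw_3\ge0$. Put $\varphi=\pi-b$. Subtracting the second equation in (3) from the first gives
$$(m_1-\varphi)w_1-(m_2-\varphi)w_2+\Theta w_3=g_1-g_2.\tag{5}$$

**Lemma 5.3.** *At a stable point,*
$$\Theta D\le2\gamma,\qquad m_2\ge-0.58-D,\tag{6}$$
$$\Theta\,\frac{\cos a-\cos c}{1-\cos b}\le1.16+\frac{D^2}{\sin a}+\frac{D^2}{\sin c}.\tag{7}$$

*Proof.* The first inequality is the $\xi$-component of (5). The second follows from (4) for the pair $\{1,2\}$ with $y_1=0$.

For the third, take the inner product of (5) with $w_1-w_2$. Since $g_i\perp w_i$,
$$(m_1+m_2-2\varphi)(1-\cos b)+\Theta(\cos a-\cos c)\le(\|g_1\|+\|g_2\|)\sin b.$$
Divide by $1-\cos b$, and bound $m_1+m_2-2\varphi$ from below using (4) with $(y_1,y_2)=(1,-1)$. Lemma 5.1 gives $\Lambda_i+\|g_i\|\cot(b/2)\le0.58$, and (7) follows. □

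These relations exclude all triangles that are far from equilateral. The proof, which has three cases, is in Appendix B.

**Lemma 5.4.** *At a stable point, $\Theta<0.42$.*

### 5.3 The Shape of the Student Triangle

*Proof of Proposition 4.4.* We use two elementary facts.

- If three numbers lie in an interval of length $\Theta$, their deviations from the mean have size at most $2\Theta/3$ and sum of squares at most $2\Theta^2/3$.
- A traceless symmetric $3\times3$ matrix has operator norm at most $\sqrt{2/3}$ times its Frobenius norm.

Let $\bar\theta=(a+b+c)/3$, and let $\lambda$ be the largest eigenvalue of $G=WW^T$. We have
$$\|s\|^2=3+6\bar\rho,\qquad|\cos\bar\theta-\bar\rho|\le\Theta^2/9,\qquad\lambda\le\max(1+2\bar\rho,\,1-\bar\rho)+0.95\,\Theta.\tag{8}$$
The second relation follows from Taylor's theorem at $\bar\theta$. The third follows by comparing $G$ with $(1-\bar\rho)I+\bar\rho\mathbf 1\mathbf 1^T$.

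Next, let $q=\sum_{i<l}\rho_{il}^2$, so that $q\le3\bar\rho^2+2\Theta^2/3$. Then
$$D^2\ge D^2\sin^2b=\det G=1-q+2\rho_{12}\rho_{13}\rho_{23}\ge1-q-2(q/3)^{3/2}.\tag{9}$$

Finally, put $y=v-(\pi-\bar\theta)s$ and $P_i=I-w_iw_i^T$. Projecting (3) gives
$$P_iy=\sum_{l\ne i}(\bar\theta-\theta_{il})P_iw_l-g_i.$$
Since $\sum_i\|P_iy\|^2\ge(3-\lambda)\|y\|^2$, for $\lambda<3$ we get
$$\big|\,\|v\|-(\pi-\bar\theta)\|s\|\,\big|\le\|y\|\le\frac{2\Theta\sqrt{\lambda/3}+\sqrt3\,\gamma}{\sqrt{3-\lambda}}.\tag{10}$$

We apply these estimates twice, starting from $\Theta<0.42$.

*First pass.* Suppose $\bar\rho\le-0.2$. Since $\bar\rho\ge-1/2$, we have $\lambda\le1.9$, so $\|y\|<0.81$. But (8) gives $(\pi-\bar\theta)\|s\|\le(\frac\pi2-0.18)\sqrt{1.8}<1.87$, contradicting (10).

Suppose $\bar\rho\ge0.3$. Then $a<\pi/2$ and $c<2$. Lemma 5.2 bounds the absolute row sums of $G$, giving $\lambda\le1+\cos0.6+\cos0.93<2.43$. So $\|y\|<1.24$. But $(\pi-\bar\theta)\|s\|\ge(\frac\pi2+0.28)\sqrt{4.8}>4.05$, again a contradiction.

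Thus $-0.2<\bar\rho<0.3$ and $q<0.39$. By (9), $D>0.718$, and by (6), $\Theta<0.282$.

*Second pass.* Now $\lambda<1.9$ and $\|y\|<0.6$. So $(\pi-\bar\theta)\|s\|$ lies in $(2.12,3.33)$. By (8), this product is below $2.08$ if $\bar\rho\le-0.15$, and above $3.37$ if $\bar\rho\ge0.15$. Hence $|\bar\rho|<0.15$.

It follows that $q<0.121$, $D>0.92$ and $\Theta<0.22$. Lastly, $\|y\|<\|v\|$ forces $s^Tv>0$. □

### 5.4 The Position of the Student Triangle

Let $\nu=\mathbf 1/\sqrt3$ and $\omega=e^{2\pi\mathrm i/3}$. Identify $\nu^\perp$ with $\mathbf C$ so that $e_j$ projects to $\sqrt{2/3}\,\omega^j$. A unit vector $u$ with height $h=u^T\nu$ and longitude $\tau$ has coordinates
$$u_j=\frac h{\sqrt3}+\sqrt{\tfrac23(1-h^2)}\,\cos\Big(\tau-\frac{2\pi j}3\Big).\tag{11}$$
Let $H(u)=\sum_j\kappa(u_j)$. The next lemma, proved in Appendix C, describes how $H$ depends on the longitude.

**Lemma 5.5.** *If $0.2\le h<1$, there is a number $k(u)>0$ such that*
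$$\partial_\tau H=-k(u)\sin3\tau,\qquad\partial_\tau^2H\ge-3k(u)\cos3\tau.$$

*Proof of Proposition 4.5.* Let $h_i$ be the height of $w_i$, and let $\zeta_i\in\mathbf C$ be its projection on $\nu^\perp$. Put $s_0=\sum_ih_i$ and $p=\sum_i\zeta_i$.

*Heights.* Take the cross product of (3) with $w_i$ and sum over $i$. The left sides cancel, leaving $s\times v=-\sum_iw_i\times g_i$. Hence $|p|\le3\gamma/\|v\|<0.112$. Proposition 4.4 then gives $1.444<s_0<1.975$.

For $\{i,k,l\}=\{1,2,3\}$,
$$s_0h_i+\operatorname{Re}(\bar p\zeta_i)=s^Tw_i=\frac{s_0^2+|p|^2}3-(\rho_{kl}-\bar\rho).$$
Therefore $|h_i-s_0/3|\le(0.112+0.005+0.147)/1.444<0.183$. In particular,
$$0.29<h_i<0.85,\qquad(h_i-h_l)^2<0.134.$$

*Spacing of the longitudes.* Write $\zeta_j=p/3+A\omega^j+B\omega^{-j}$. After exchanging two students if necessary, $|A|\ge|B|$. After a cyclic relabeling, $\tau_0:=\arg A$ lies in $[-\pi/3,\pi/3]$. The three numbers
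$$|\zeta_{j+1}-\zeta_{j-1}|^2=3(|A|^2+|B|^2)-6\operatorname{Re}(A\bar B\omega^{2j})$$
have mean $3(|A|^2+|B|^2)$ and range at least $9|A||B|$. They also equal the three numbers $2-2\rho_{il}-(h_i-h_l)^2$. Consequently,
$$|A|^2+|B|^2\ge0.522,\qquad|A||B|\le0.064.$$
Hence $|A|\ge|A|-|B|>0.62$ and $|B|<0.104$. This gives $(|B|+|p|/3)/|A|<\sin0.24$. So the longitude of $w_j$ is
$$\tau_j=\frac{2\pi j}3+\tau_0+\delta_j,\qquad|\delta_j|\le0.24.$$

*Rotation.* Rotate all three students together about $\nu$. Their mutual angles stay fixed, so $f$ changes only through $-\sum_jH(w_j)$. Stability and Lemma 5.5 give
$$\sum_jk(w_j)\sin3\tau_j=0,\qquad\sum_jk(w_j)\cos3\tau_j\ge0.$$
Thus $e^{3\mathrm i\tau_0}\sum_jk(w_j)e^{3\mathrm i\delta_j}$ is a non-negative real number. The sum is nonzero and has argument in $[-0.72,0.72]$. Since $|3\tau_0|\le\pi$, we conclude that $|\tau_0|\le0.24$.

By (11),
$$w_{jj}\ge\frac{h_j}{\sqrt3}+\sqrt{\tfrac23(1-h_j^2)}\,\cos0.48.$$
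The right side is concave in $h_j$ and exceeds $0.85$ at both $h_j=0.29$ and $h_j=0.85$. Hence $w_{jj}>5/6$. □

### 5.5 Uniqueness Near the Teacher

*Proof of Proposition 4.6.* Let $N=M-I$ and $\Psi=(\psi(w_{ij}))$. Equation (1) reads
$$NW=\tfrac\pi2\mathbf 1\mathbf 1^T+\Psi.\tag{12}$$

We first show that $N$ is positive definite. The off-diagonal part of $W$ has squared Frobenius norm at most $33/36$. Its symmetrization is traceless, so it has operator norm at most $\sqrt{22}/6<5/6$. Thus $y^TWy>0$ for all $y\ne0$.

The ratio $\psi(t)/t$ is even and increases with $|t|$. Dividing $\Psi$ by the value of this ratio at $5/6$ gives diagonal entries at least $5/6$, and off-diagonal entries no larger in size than those of $W$. So $y^T\Psi y>0$ as well.

If $Ny=\mu y$ with $y\neq0$, then (12) gives $\mu\,y^TWy>0$. Hence $N\succ0$.

Now put $\Delta=W-I$. We have $\Delta\Delta^T=\Delta W^T+W\Delta^T-(WW^T-I)$, and the last matrix has zero diagonal. Taking the trace against $N$ and using (12) yields
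$$\operatorname{tr}(\Delta^TN\Delta)+\frac\pi2\|s-\mathbf 1\|^2+\sum_{i\ne l}\rho_{il}\arcsin\rho_{il}=2\sum_j\big(\Lambda_j-\psi(w_{jj})\big).\tag{13}$$
Every term on the left is non-negative.

Fix $j$ and put $t=w_{jj}$. Since $\psi(t)/t^3$ increases with $|t|$,
$$\Lambda_j-\psi(t)\le\frac{\psi(t)}{t^3}(1-t^2)^2-(1-t)\psi(t)\le0.$$
The last step uses $(1-t)(1+t)^2\le\frac{121}{216}<\frac{125}{216}\le t^3$ for $t\ge5/6$.

So both sides of (13) vanish, and $N\succ0$ gives $\Delta=0$. □

## 6 Non-Orthogonal Teachers

We first observe that the Hessian is positive definite whenever $L(W)=0$ and no two $w_i$ lie on a common line. At such a point, the second derivative of $L$ in the direction $z$ is
$$\mathbf E\Big[\Big(\sum_i1_{\{w_i^Tx>0\}}\,z_i^Tx\Big)^2\Big].$$
If this vanishes, the active $z_i$ sum to zero on every cell cut out by the hyperplanes $w_i^\perp$. Comparing two cells adjacent across $w_i^\perp$ gives $z_i=0$.

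**Theorem 6.1.** *There is $\delta>0$, independent of $n$, such that Theorems 4.1 and 4.2 hold for all unit teacher weights with $|w_j^{*T}w_k^*|\le\delta$ for $j\ne k$.*

*Proof.* Suppose Theorem 4.1 fails along a sequence of teachers whose inner products tend to zero. For each, choose a stable point that is not a permutation of the teacher. By Lemma 4.3, we may place all these configurations in $\mathbf R^3$.

Pass to a convergent subsequence. The limiting teacher is orthonormal, and the limiting student is stable because $f$ is jointly $C^2$. By Theorem 4.1, they agree after relabeling.

The Hessian at this limit is positive definite. So, late in the sequence, the loss is strictly geodesically convex on a fixed ball around it. That ball contains two distinct critical points, the teacher and the chosen stable point, which is impossible. The proof of Theorem 4.2 is unchanged. □

By concentration on the sphere, the theorem covers three independent uniformly random teacher weights with probability at least $1-6e^{-n\delta^2/2}$. Some condition on the teacher is necessary.

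**Proposition 6.2.** *Let $V$ consist of three unit vectors with sum zero. Every unit-norm teacher that is sufficiently close to $V$ and has nonzero sum has a spurious local minimizer on $\mathcal R$.*

*Proof.* Since $\sigma(-t)=\sigma(t)-t$, the student $-V$ fits the teacher $V$ exactly. By the observation above, it is a strict local minimizer. Hence every nearby teacher has a local minimizer near $-V$.

If that minimizer had zero loss, the two networks would be non-differentiable on the same three hyperplanes. This forces $w_i=-w_i^*$. The networks would then differ by the nonzero linear function $x^T\sum_iw_i^*$, a contradiction. □

## 7 Conclusion and Future Work

We have extended the theorem of Wu et al. (2018) from two hidden units to three, including the negative curvature property and the convergence of gradient descent.

### 7.1 More Hidden Units

Their simulations suggest that the theorem also holds for $K=4,5,6$. Our argument uses the fact that, for $K=3$, the rotations fixing $\mathbf 1$ form a circle. Larger widths would require a version of Section 5.4 on $SO(K-1)$, along with new estimates on the shape of the configuration.

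### 7.2 Unconstrained Norms

Safran and Shamir (2018) found no spurious minima numerically for $K\le5$ when the norms are free. Our estimates in Section 5.2 rely on equal norms. Extending them would require control of units with small or unequal weights.

## A Bounds on the Teacher Term

*Proof of Lemma 5.1.* Let $\chi(t)=\psi(t)/t$, with $\chi(0)=0$, and let $t=\max_j|u_j|$. Consider the random variable $X$ equal to $\chi(u_j)$ with probability $u_j^2$. Then
$$0\le X\le\chi(t),\qquad\mathbf EX=\Lambda(u),\qquad\operatorname{Var}X=\|g(u)\|^2.$$

If $t^2\le1/2$, then $\Lambda\le\chi(t)<0.111$ and $\|g\|\le\chi(t)/2$. Both claims follow.

Otherwise, write $t=\cos\vartheta$ with $0\le\vartheta\le\pi/4$. The variable $Y=\chi(t)-X$ has mean $\mu\le\chi(t)\sin^2\vartheta\le\chi(t)/2$. Hence
$$\|g\|^2=\operatorname{Var}Y\le\chi(t)\mu-\mu^2\le\psi(t)^2\sin^2\vartheta.$$
Also,
$$\psi(t)=\frac\pi2-\vartheta-\cos\vartheta\le p(\vartheta):=\frac\pi2-1-\vartheta+\frac{\vartheta^2}2.$$
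So $\|g\|\le\vartheta p(\vartheta)$. On $[0,\pi/4]$ this cubic is largest at $\vartheta=0.4139\ldots$, where its value is below $0.101$.

Finally, $\Lambda\le\psi(t)/\cos\vartheta$ and $1/\cos\vartheta\le1+\vartheta^2$. Therefore
$$\begin{aligned}\Lambda+2\|g\|\le(1+\vartheta)^2p(\vartheta)&=\frac\pi2-1+(\pi-3)\vartheta-\frac{5-\pi-\vartheta^2}2\,\vartheta^2\\&\le0.571+0.142\,\vartheta-0.62\,\vartheta^2<0.58.\qquad\square\end{aligned}$$

## B Triangles That Are Far from Equilateral

We prove Lemma 5.4 by contradiction. Suppose $W$ is stable and $\Theta\ge0.42$. By (6), $D\le0.481$.

### B.1 Preliminaries

Put $r=\sqrt{1-D^2}$ and $\varepsilon=\pi-c$, and recall that $\varphi=\pi-b$. Choose orthonormal coordinates in which
$$w_1=(1,0,0),\qquad w_2=(\cos b,-\sin b,0),\qquad w_3=(r\cos t,\,r\sin t,\,D).$$
Then $\cos a=r\cos t$ and $\cos c=r\cos(t+b)$.

We claim that $\sin t>0$. Since $a\le b\le c$,
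$$r\sin t=\frac{\cos a\cos b-\cos c}{\sin b}\ge-\sin a\,\tan\frac a2\,\cot b\ge-\frac{\sin a}2.$$
The last step is immediate for $b\ge\pi/2$, and otherwise follows from $\tan b\ge2\tan(b/2)$. On the other hand, $r^2\sin^2t=\sin^2a-D^2>\frac14\sin^2a$, because $\sin a>0.564$. This proves the claim, so we may take $0<t<\pi$.

The second equation in (3) is $v+g_2=m_2w_2+\varphi w_1+\varepsilon w_3$. Let $R$ be the component of this vector along $w_2$, and let $T$ be the norm of the rest:
$$R=m_2+\varphi\cos b-\varepsilon\cos\varepsilon,\qquad T=\|P_2(\varphi w_1+\varepsilon w_3)\|.$$
Then
$$R^2+T^2\ge(\|v\|-\gamma)^2>6.86.\tag{14}$$

If $b<\pi/2$, then $a<\pi/2$, so $t<\pi/2$ and $t+b<\pi$. The following three cases are therefore exhaustive.

### B.2 The case $t+b<\pi$ and $\varepsilon>0.6$

As $\tau$ runs from $t$ to $t+b$, the angle $\ell(\tau)=\arccos(r\cos\tau)$ increases from $a$ to $c$. Along the way, $\sin\ell>0.564$ and $\ell'=\sqrt{1-D^2/\sin^2\ell}$. Thus
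$$\Theta\ge b\sqrt{1-D^2/0.564^2}.\tag{15}$$
Substituting $b>0.93$ and $D\le0.202/\Theta$ gives
$$\Theta^4-0.8649\,\Theta^2+0.111\ge0.$$
This polynomial is convex in $\Theta^2$ and negative at both $\Theta=0.42$ and $\Theta=0.84$. Hence $\Theta>0.84$. It follows that $D<0.241$ and $r>0.97$, and (15) gives $\Theta>0.9\,b$.

Both $r\sin t=\sqrt{\sin^2a-D^2}$ and $r\sin(t+b)=\sqrt{\sin^2c-D^2}$ now exceed $1/2$. So $t>\pi/6$ and $t+b<5\pi/6$, which gives
$$\sin(t+b/2)\ge\sin(\pi/6+0.465)>0.83.$$
The left side of (7) is therefore
$$\frac{\Theta\,r\sin(t+b/2)}{\sin(b/2)}>1.8\cdot0.97\cdot0.83>1.44.$$
Its right side is at most $1.16+2(0.241)^2/0.564<1.37$, a contradiction.

### B.3 The case $b\ge\pi/2$, with $t+b\ge\pi$ or $\varepsilon\le0.6$

Here $0\le\varepsilon\le\varphi\le\pi/2$. We first show that $T\le\varphi\sin\varphi+0.34$.

If $\varepsilon\le0.6$, this follows from $T\le\varphi\sin\varphi+\varepsilon\sin\varepsilon$.

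If $t+b\ge\pi$, the component of $P_2(\varphi w_1+\varepsilon w_3)$ in the plane of $w_1,w_2$ is $\varphi\sin\varphi+\varepsilon r\sin(t+b)$. This lies in $[0,\varphi\sin\varphi]$, because $-\sin\varepsilon\le r\sin(t+b)\le0$. The normal component is $\varepsilon D\le\varphi D$. So
$$T\le\varphi\sin\varphi+\frac{\varphi D^2}{2\sin\varphi}<\varphi\sin\varphi+0.19.$$

Next we show that $m_2<\varphi$. Projecting (5) gives
$$(\varphi-m_2)P_1w_2+\Theta P_1w_3=P_1(g_1-g_2).$$
The inner product of $P_1w_2$ and $P_1w_3$ is $-r\sin b\sin t<0$. If $m_2\ge\varphi$, the left side would have norm at least $\Theta\sin a>2\gamma$, which is impossible.

Thus $R<\pi/2$. By (6) and $\varepsilon\cos\varepsilon<0.562$, we also have $R\ge-1.63-\varphi\cos\varphi$. Using $\cos\varphi\le\pi/2-\varphi$, we obtain
$$R^2+T^2\le(1.63+\varphi\cos\varphi)^2+(0.34+\varphi\sin\varphi)^2\le2.78+5.81\,\varphi-2.26\,\varphi^2<6.52.$$
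This contradicts (14).

### B.4 The case $b<\pi/2$ and $\varepsilon\le0.6$

Here $b\ge c/2>1.27$. Both $a$ and $\Theta$ are at least $c-b>0.97$. Hence $D<0.21$ and $r\sin t=\sqrt{\sin^2a-D^2}>0.797$.

The second coordinate of (5) gives $(m_2-\varphi)\sin b+\Theta r\sin t\le2\gamma$, so $m_2\le\varphi-0.57$. By (6), $m_2\ge-0.79$.

Both $\varphi(1+\cos b)$ and $\varphi\sin b$ decrease in $b$ on $[1.27,\pi/2]$. Evaluating them at $1.27$ gives
$$R_0:=m_2+\varphi\cos b\in[-0.79,\,1.86],\qquad\varphi\sin b<1.79.$$
Therefore
$$R^2+T^2\le(R_0-\varepsilon\cos\varepsilon)^2+(1.79+\varepsilon\sin\varepsilon)^2.$$

The right side is convex in $R_0$, so it suffices to check the endpoints. At $R_0=-0.79$ it is at most $1.29^2+2.13^2<6.21$. At $R_0=1.86$ it equals
$$1.86^2+1.79^2+\varepsilon\,(\varepsilon+3.58\sin\varepsilon-3.72\cos\varepsilon)<6.67,$$
since the bracket is negative for $0\le\varepsilon\le0.6$. This contradicts (14) and completes the proof of Lemma 5.4. □

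## C Curvature Along the Rotation

*Proof of Lemma 5.5.* Write $\kappa(t)=1+\frac\pi2t+\frac12t^2+\Phi(t)$, so that $\Phi'=\psi$. The sums $\sum_ju_j$ and $\sum_ju_j^2$ do not depend on $\tau$. Hence only $\sum_j\Phi(u_j)$ varies.

Fix a point $u$ with distinct coordinates, and use square brackets for divided differences. Let $q$ be the quadratic polynomial that interpolates $\psi$ at $u_1,u_2,u_3$. Its leading coefficient is $\psi[u_1,u_2,u_3]$, and
$$\psi(t)=q(t)+\Pi(t)\,\psi[u_1,u_2,u_3,t],\qquad\Pi(t)=\prod_j(t-u_j).$$
Keep this decomposition fixed, split $\Phi$ accordingly, and vary the longitude.

Let $\varrho=\sqrt{\frac23(1-h^2)}$. Since $\sum_j\cos^3(\tau-2\pi j/3)=\frac34\cos3\tau$, the antiderivative of $q$ contributes a constant plus
$$\tfrac13k(u)\cos3\tau,\qquad k(u):=\tfrac34\varrho^3\,\psi[u_1,u_2,u_3].$$

The remainder $\psi-q$ vanishes at each $u_j$, so it contributes nothing to the first derivative at $u$. For $\{j,k,l\}=\{1,2,3\}$ we have $(\partial_\tau u_j)^2=(u_k-u_l)^2/3$. Its contribution to the second derivative is therefore
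$$\sum_j\Pi'(u_j)\,\psi[u_1,u_2,u_3,u_j]\,\frac{(u_k-u_l)^2}3=\frac13\prod_{j<k}(u_j-u_k)^2\cdot\psi[u_1,u_1,u_2,u_2,u_3,u_3].$$
This is non-negative, because $\psi^{(5)}\ge0$ on $(-1,1)$. Both formulas of the lemma follow at points with distinct coordinates.

It remains to show that $k$ extends continuously and is positive. Let $S_N$ be the complete homogeneous symmetric polynomial of degree $N$ in three variables. Put $\sigma_1=u_1+u_2+u_3$ and $\sigma_3=u_1u_2u_3$. The second divided difference of $t^{N+2}$ is $S_N(u)$. The odd part of the generating function $\sum_NS_N(u)z^N=\prod_j(1-zu_j)^{-1}$ is
$$\frac{\sigma_1z+\sigma_3z^3}{\prod_j(1-z^2u_j^2)}.$$
Hence
$$\psi[u_1,u_2,u_3]=\sum_{N\ge0}S_N(u_1^2,u_2^2,u_3^2)\,\big(\beta_{N+1}\sigma_1+\beta_{N+2}\sigma_3\big).$$
The series converges uniformly on the sphere, since $0\le S_N(u_1^2,u_2^2,u_3^2)\le1$.

We have $\sigma_1=\sqrt3\,h>0.34$, while $|\sigma_3|\le3^{-3/2}<0.2$. As the $\beta_N$ decrease, every term is positive. So $k$ is continuous and positive for $0.2\le h<1$. Since $H$ is $C^2$, the two formulas extend by continuity to points with repeated coordinates. □
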